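# A Sharp Freezing Threshold for Rainbow Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rainbow differential privacy (DP), datasets are the vertices of a graph, each dataset ranks the $q$ outputs, called colors, and the mechanism is prescribed on the boundaries between regions of equal ranking. For a homogeneous prescription, the optimal mechanism errs with probability exponentially small in the distance $d$ to the boundary. We determine when this guarantee survives without homogeneity. We consider pure $\varepsilon$-DP with $\varepsilon>0$, finite graphs, $q\ge3$, and boundary conditions that have an $\varepsilon$-DP extension and give the preferred color probability at least $a\in(0,1)$. There is an explicit critical value $a^*(q,\varepsilon)$, which is positive exactly when $q>e^\varepsilon+2$. For $a>a^*$, every optimal extension has error $O(e^{-\varepsilon d})$. For $a\le a^*$, there are trees and Hamming cubes on which every extension outputs the preferred color with probability below $1/2$ at a dataset arbitrarily far from the boundary. In this frozen regime we compute the worst-case accuracy exactly, and it does not depend on $d$. Three colors never freeze, whereas four colors can freeze whenever $\varepsilon<\ln2$.

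## I. Introduction

Differential privacy [1] requires the output distributions of a mechanism to be close on neighboring datasets. A dataset whose correct answer survives many changes should therefore be easy to answer: the constraints imposed by datasets with other answers ought to fade with distance.

The graph framework of [2] makes this precise for binary queries. The mechanism is fixed on the boundary between true answers and is extended optimally to the interior. Zhou et al. [3] introduced ranked outputs, or rainbows, and solved the three-color problem for *homogeneous* boundary conditions, in which all boundary datasets with the same rainbow receive the same distribution. Gu et al. [4] solved the homogeneous problem for any number of colors and for $(\varepsilon,\delta)$-DP. In the $\varepsilon$-DP solutions, if the preferred color has positive probability on the boundary, the error at distance $d$ is $O(e^{-\varepsilon d})$. Torkamani et al. [5] showed that two colors need no homogeneity, and their formula gives the same decay. For more colors, a five-vertex example in [4] shows that a non-homogeneous boundary condition may have no extension that dominates all the others. That example leaves open whether any extension is accurate far from the boundary. The general extension theorem of [6] does not settle this either, since it doubles $\varepsilon$ and makes no accuracy claim.

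In this paper, we answer this question for pure DP on finite graphs. Suppose that the boundary condition has an $\varepsilon$-DP extension and gives the preferred color of a region probability at least $a\in(0,1)$ on the boundary of that region. Put $a^*=0$ if $q\le e^\varepsilon+2$, and otherwise put

$$
a^*=1-\frac{e^\varepsilon}{1+e^\varepsilon}\,\min_{t\in\{0,1,2,\dots\}}\left(e^{-t\varepsilon}+\frac{e^{t\varepsilon}}{q-2}\right).\tag{1}
$$

If $a>a^*$, the decay $e^{-\varepsilon d}$ of [3] holds for every optimal, that is, undominated, extension. If $a\le a^*$, distance brings no improvement in the worst case. The worst-case accuracy is then a constant below $1/2$, which we find by inverting the peak height of the second-color curve of [3]. The worst-case accuracy at large distance thus jumps from below $1/2$ to $1$ as $a$ passes a positive $a^*$. For fixed $\varepsilon$ we have $1-a^*=\Theta(q^{-1/2})$, so with many colors even a very accurate boundary can freeze the interior.

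The examples that attain the exact value give some other colors boundary probabilities that shrink with $d$. A second construction shows that freezing does not depend on this. For every $q>e^\varepsilon+2$, it freezes a small accuracy at all distances, using only the permutations of one full-support distribution on the boundary. We borrow the word *frozen* from proper colorings of trees, in which the leaves can determine the root [7]. The idea of studying an optimal mechanism through its tight constraints goes back at least to [8]. Our examples use constraints that hold with equality, and we make no claim for $\delta>0$ or for extensions with a larger privacy budget.

## II. Setting

Throughout, $\varepsilon>0$, $\lambda=e^\varepsilon$, and the output space $\mathcal V$ has $q\ge3$ colors. Definitions 1–3 follow [3], except that boundary conditions need not be homogeneous.

**Definition 1.** A *rainbow graph* $(\mathcal D,\sim,f)$ is a graph on a set $\mathcal D$ of datasets, together with a map $f$ that assigns to each dataset a total order of $\mathcal V$, its *rainbow*. A *region* $C$ is the set of all datasets with a given rainbow. Its *boundary* $\partial C$ consists of the datasets in $C$ that have a neighbor outside $C$. We assume that the graph is finite and connected and has at least two regions.

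A mechanism $\mathcal M$ assigns a distribution $\mathcal M(x)$ on $\mathcal V$ to each dataset $x$. We write $\mathcal M_j(x)$ for the probability of color $j$.

**Definition 2.** Distributions $P,P'$ are *close* if $P_j\le\lambda P'_j$ and $P'_j\le\lambda P_j$ for every color $j$. A mechanism is $\varepsilon$-DP if its distributions at neighboring datasets are close. A *boundary condition* prescribes a distribution at every boundary dataset. An *extension* is an $\varepsilon$-DP mechanism that agrees with the boundary condition, and the condition is *feasible* if it has an extension.

**Definition 3.** A mechanism $\mathcal M'$ *dominates* $\mathcal M$ if, at every dataset $x$, the vector $\mathcal M'(x)$ is lexicographically at least $\mathcal M(x)$ when colors are listed in the order $f(x)$. An extension is *optimal* if no other extension dominates it.

Every feasible boundary condition has an optimal extension. Indeed, the set of extensions is compact, and we may maximize the sum over datasets of the first-choice probabilities, then that of the second-choice probabilities, and so on. There may be several optimal extensions. Our proofs apply unchanged to the stochastic dominance order of [4].

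We work in one region $C$ at a time and name the colors so that its rainbow is $(1,\dots,q)$. Color $1$ is called blue.

**Definition 4.** The *accuracy* of $\mathcal M$ at $x\in C$ is $\mathcal M_1(x)$, and the *depth* of $x$ is $\operatorname{dist}(x,\partial C)$. The *boundary accuracy* of $C$ is the least prescribed probability of blue on $\partial C$. For $a\in(0,1)$ and an integer $d\ge0$, the *worst-case accuracy* is

$$
W_d(a)=\inf\ \max_{\mathcal M}\ \mathcal M_1(x).
$$

The maximum is over extensions. The infimum is over rainbow graphs with $q$ colors, feasible boundary conditions, regions $C$ of boundary accuracy at least $a$, and datasets $x\in C$ of depth at least $d$.

We use the function

$$
T(z)=\min\{\lambda z,\ 1-(1-z)/\lambda\},
$$

whose first branch applies for $z\le1/(1+\lambda)$. It is increasing, has slopes $\lambda$ and $1/\lambda$, and fixes $0$ and $1$. If $P$ and $P'$ are close, then applying the DP constraints to a set $S\subseteq\mathcal V$ and to its complement gives

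$$
P'(S)\le T(P(S)).\tag{2}
$$

Given a distribution and an ordering of the colors, the *line mechanism* of [3], [4] is the sequence of distributions obtained by repeatedly applying $T$ to all prefix sums. Consecutive terms are close, because the slopes of $T$ lie in $[1/\lambda,\lambda]$.

## III. Optimal Extensions of Non-Homogeneous Boundaries

For $s\in[0,1)$ and integers $t\ge0$, define

$$
b(s)=\frac{1-s}{q-1},\qquad R_t(s)=T^t\big(s+b(s)\big)-\lambda^t b(s),\qquad \Pi(s)=\max_{t\ge0}R_t(s).\tag{3}
$$

In the notation of [3, Theorem 5], $\Pi(s)$ is the peak of the red curve that starts from $B_0=b(s)$ and $R_0=s$. We need only the formula (3).

Since $s+b(s)$ increases and $b(s)$ decreases with $s$, each $R_t$ is strictly increasing. We also have $R_0(s)=s$ and $R_t(s)\le1-\lambda^tb(s)$, so only finitely many $t$ matter on each compact subset of $[0,1)$. Finally, $T(z)\le\lambda z$ gives $\Pi(0)=0$. Thus $\Pi$ is a continuous increasing bijection of $[0,1)$ onto itself.

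The values $R_t$ obey the recursion

$$
R_{t+1}(s)=F\big(R_t(s),\lambda^tb(s)\big),\tag{4}
$$

where

$$
F(y,h)=T(y+h)-\lambda h=\min\Big\{\lambda y,\ 1-\tfrac1\lambda+\tfrac y\lambda-\big(\lambda-\tfrac1\lambda\big)h\Big\}.\tag{5}
$$

The function $F$ is increasing in $y$ and non-increasing in $h$.

When $q>\lambda+2$, we define the threshold

$$
s^*=\frac{q-2-\lambda}{(q-2)(1+\lambda)}\in\Big(0,\frac1{1+\lambda}\Big),
$$

which solves $s+b(s)=1/(1+\lambda)$. We have $b(s^*)=\lambda/((q-2)(1+\lambda))$ and $T^t(1/(1+\lambda))=1-\lambda^{1-t}/(1+\lambda)$. Substituting in (3) shows that $\Pi(s^*)=a^*$. When $q\le\lambda+2$, every $s>0$ satisfies $s+b(s)>1/(q-1)\ge1/(1+\lambda)$. Hence, for all $q\ge3$ and $a\in(0,1)$,

$$
a>a^*\iff s+b(s)>\frac1{1+\lambda}\quad\text{for }s=\Pi^{-1}(a).\tag{6}
$$

Given a mechanism $\mathcal M$, write

$$
p(v)=\mathcal M_1(v),\qquad h(v)=\max_{j\ne1}\mathcal M_j(v),\qquad \varphi(v)=p(v)/h(v).
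$$

A color $j\neq1$ that attains $h(v)$ is *heaviest* at $v$. Note that $h(v)\ge b(p(v))$. We next show that any error of an optimal extension can be traced to the boundary through tight constraints.

**Lemma 1.** *Let $\mathcal M$ be an optimal extension, let $C$ have positive boundary accuracy, and let $x\in C$ satisfy $p(x)<1$. Then there is a walk in $C$ from $x$ to $\partial C$ in which every step $v\to v'$ is one of the following.*

- *A* drop*, for which $p(v')=p(v)/\lambda$ and $h(v')\ge h(v)/\lambda$.*
- *A* rise*, for which $p(v')\le F(p(v),h(v))$ and $h(v')\ge\lambda h(v)$.*

*Proof.* By connectivity and DP, $p$ and $h$ are positive everywhere. For $j\ne1$, call a step between neighbors $v\to v'$ *$j$-tight* if $v\in C\setminus\partial C$ and

$$
\mathcal M_1(v)=\lambda\mathcal M_1(v')\quad\text{or}\quad\mathcal M_j(v')=\lambda\mathcal M_j(v).
$$

We claim that from every $y\in C$ with $\mathcal M_j(y)>0$ there is a path of $j$-tight steps to $\partial C$. Suppose not, and let $Z\subseteq C\setminus\partial C$ be the set of datasets reachable from $y$ by such steps, including $y$. Modify $\mathcal M$ on $Z$ by replacing the output $j$ with blue with probability $\tau>0$.

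Edges inside $Z$ remain private, since both ends undergo the same post-processing. On an edge from $v\in Z$ to $v'\notin Z$, only the constraints $\mathcal M_1(v)\le\lambda\mathcal M_1(v')$ and $\mathcal M_j(v')\le\lambda\mathcal M_j(v)$ become harder to satisfy. Both are strict, by the definition of $Z$. For small $\tau$, the modified mechanism is therefore an extension that dominates $\mathcal M$ and differs from it at $y$. This contradicts optimality and proves the claim.

By DP, the ratio $\mathcal M_1/\mathcal M_j$ does not increase along a $j$-tight step. Start at $x$, choose a heaviest color $j$, and follow a $j$-tight path to $\partial C$. If $j$ ceases to be heaviest at a dataset $y$ before the end of the path, restart from $y$ with a heaviest color at $y$. At such a dataset, $\varphi(y)<\mathcal M_1(y)/\mathcal M_j(y)$, and the latter is at most the value of $\varphi$ at the previous starting point. So no starting point repeats, and the walk reaches $\partial C$.

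Every step $v\to v'$ of this walk is $j$-tight for a color $j$ that is heaviest at $v$. If $\mathcal M_1(v)=\lambda\mathcal M_1(v')$, the step is a drop. Otherwise $\mathcal M_j(v')=\lambda h(v)$, and (2) with $S=\{1,j\}$ gives $p(v')\le T(p(v)+h(v))-\lambda h(v)$, so the step is a rise. ∎

Our first bound holds at every depth.

**Theorem 1.** *Let $\mathcal M$ be an optimal extension, and let $C$ have boundary accuracy at least $a\in(0,1)$. Then $\mathcal M_1(x)\ge\Pi^{-1}(a)$ for every $x\in C$.*

*Proof.* We may assume $s=p(x)<1$. Write $b=b(s)$ and $R_t=R_t(s)$. We show by induction along the walk of Lemma 1 that each of its datasets $v$ satisfies

$$
p(v)\le R_t\quad\text{and}\quad h(v)\ge\lambda^tb\qquad\text{for some }t\ge0.\tag{7}
$$

At $x$ this holds with $t=0$. Suppose it holds at $v$ with index $t$, and consider the next step $v\to v'$.

- After a rise, (7) holds with index $t+1$, by (4) and the monotonicity of $F$.
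- After a drop with $t\ge1$, it holds with index $t-1$, since $R_t\le\lambda R_{t-1}$ by (4) and (5).
- After a drop with $t=0$, we have $p(v')\le s$ and hence $h(v')\ge b(p(v'))\ge b$. So it holds with index $0$.

The walk ends in $\partial C$, where $p\ge a$. Thus $a\le\Pi(s)$. ∎

Above the critical value, Theorem 1 implies that the walk contains only boundedly many steps after its first drop. This yields exponential decay.

**Theorem 2.** *Let $a^*<a<1$. There is a constant $K=K(q,\varepsilon,a)$ such that every optimal extension $\mathcal M$ satisfies*

$$
1-\mathcal M_1(x)\le K\,e^{-\varepsilon\operatorname{dist}(x,\partial C)}
$$

*for every region $C$ of boundary accuracy at least $a$ and every $x\in C$.*

*Proof.* Let $s=\Pi^{-1}(a)$, $\sigma=s+b(s)$, and $\kappa=\lambda\sigma-T(\sigma)$. By (6), $\kappa>0$. Put

$$
N=\frac\lambda\kappa\ln\frac{\lambda(q-1)}{(\lambda-1)a},\qquad K=\frac{(q-1)\lambda^{2N}}a .
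$$

Let $x$ have depth $d$. We may assume $p(x)<1$. Take the walk of Lemma 1, with each step designated as a rise or a drop.

By Theorem 1, every $v\in C$ has $p(v)\ge s$, so $p(v)+h(v)\ge\sigma$. The function $\lambda z-T(z)$ is non-decreasing. Hence every rise $v\to v'$ satisfies

$$
p(v')\le T\big(p(v)+h(v)\big)-\lambda h(v)\le\lambda p(v)-\kappa\le\lambda p(v)e^{-\kappa/\lambda},
$$

where the last inequality uses $p(v)\le1$. A rise therefore multiplies $\varphi$ by at most $e^{-\kappa/\lambda}$, and a drop does not increase $\varphi$.

Let $t_0$ be the number of rises before the first drop, or the length of the walk if there is no drop. Since $h\le1$, we have $h(x)\le\lambda^{-t_0}$, and so

$$
1-p(x)\le(q-1)\lambda^{-t_0}.\tag{8}
$$

If there is no drop, then $t_0\ge d$ and we are done. Otherwise, let the rest of the walk consist of $n_1$ rises and $n_2$ drops.

Just after the first drop we have $p\le1/\lambda$, so $\varphi\le(q-1)/(\lambda-1)$. At the end of the walk, $\varphi\ge p\ge a$. It follows that $n_1\le N$. A rise multiplies $p$ by at most $\lambda$ and a drop divides it by $\lambda$, so $a\le\lambda^{n_1-n_2}$. Since $t_0+n_1+n_2\ge d$, we obtain

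$$
\lambda^{-t_0}\le\lambda^{n_1+n_2-d}\le\lambda^{2N-d}/a.
$$

Together with (8), this proves the theorem. ∎

## IV. Frozen Rainbow Trees

In this section we show that Theorem 1 is exactly tight, at every depth, whenever Theorem 2 does not apply.

**Definition 5.** A *pinned tree* is a finite rooted tree with an $\varepsilon$-DP labeling of its vertices by distributions. Its *terminals* are the vertices without children, and its *height* is the least distance from the root to a terminal. The tree *caps* color $i$ if no $\varepsilon$-DP labeling with the same terminal labels gives color $i$ a larger probability at the root.

A pinned tree defines a rainbow graph as follows. Give all its vertices the rainbow $(1,\dots,q)$, so that they form a region $C$. Attach to each terminal a new neighbor with a different rainbow and the same label. Then $\partial C$ is the set of terminals, the labels define a feasible boundary condition, and the depth of the root is the height of the tree. If the tree caps blue, no extension is more accurate at the root than the given label.

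Assume now that $q>\lambda+2$ and $0<s\le s^*$. Put

$$
b=b(s),\qquad c=\frac{1-\lambda(s+b)}{q-2}.
$$

Since $(q-2)b=1-(s+b)$ and $s+b\le1/(1+\lambda)$, we have

$$
b/\lambda\le c\le b.\tag{9}
$$

For distinct colors $i,j$, define two distributions.

- $A^i$ gives probability $s$ to color $i$ and $b$ to every other color.
- $Z^{ij}$ gives probability $\lambda s$ to color $i$, $\lambda b$ to color $j$, and $c$ to every other color.

By (9), $A^i$ and $Z^{ij}$ are close. The next lemma moves a cap two steps further from the boundary without weakening it.

**Lemma 2.** *Fix a color $i$. Let $\mathcal T$ be a pinned tree of height $H$ with root label $A^i$ that caps $i$. For every $j\ne i$ and $l\notin\{i,j\}$, let $\mathcal S_{jl}$ be a pinned tree of height at least $H'\ge1$ with root label $Z^{ij}$ that caps $l$. Then there is a pinned tree with root label $A^i$ that caps $i$, has height at least $\min\{H+2,H'+1\}$, and uses only terminal labels of the given trees.*

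*Proof.* Take a new root $x$ with label $A^i$. For each $j\ne i$, give it a child $z_j$ with label $Z^{ij}$. Make the root of a fresh copy of $\mathcal T$ a child of $z_j$, and identify $z_j$ with the roots of the $q-2$ trees $\mathcal S_{jl}$. The resulting labeling is $\varepsilon$-DP and has the stated height.

Consider any $\varepsilon$-DP labeling $\mathcal M$ with the same terminal labels. The copy of $\mathcal T$ forces $\mathcal M_i(z_j)\le\lambda s$, and $\mathcal S_{jl}$ forces $\mathcal M_l(z_j)\le c$. Therefore

$$
\mathcal M_j(z_j)\ge1-\lambda s-(q-2)c=\lambda b,
$$

and so $\mathcal M_j(x)\ge b$. This holds for every $j\ne i$, which gives $\mathcal M_i(x)\le1-(q-1)b=s$. ∎

**Theorem 3.** *Let $q>e^\varepsilon+2$ and $0<a\le a^*$. For every $d$, there is a rainbow tree with a feasible boundary condition and a region of boundary accuracy at least $a$ that contains a dataset $x$ of depth at least $d$ at which every extension satisfies $\mathcal M_1(x)\le\Pi^{-1}(a)$.*

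*Proof.* Take $s=\Pi^{-1}(a)\in(0,s^*]$, and write $R_t=R_t(s)$. We construct the inputs of Lemma 2 for $i=1$.

Choose $t$ with $R_t=\Pi(s)=a$. Since $R_1=\lambda s>R_0$, we have $t\ge1$. We claim that

$$
\lambda^{t-1}b\le1/(1+\lambda).\tag{10}
$$

Otherwise, (4) and the second branch of (5) give $R_t<R_{t-1}/\lambda$. As $R_t>0$, this contradicts the maximality of $R_t$.

To build $\mathcal T$, label a root with $A^1$. For each $j\neq1$, attach a path of length $t$ that follows the line mechanism for an ordering that begins with $(j,1)$. By (10), the terminal of this path gives color $j$ probability $T^t(b)=\lambda^tb$. It gives blue probability $T^t(s+b)-\lambda^tb=a$. Any $\varepsilon$-DP labeling with these terminal labels gives every $j\ne1$ probability at least $b$ at the root. Hence $\mathcal T$ caps blue.

To build $\mathcal S_{jl}$, start from $Z^{1j}$ and follow, for $n$ steps, the line mechanism for an ordering with blue first and $l$ last. Since $1-c\ge1-b\ge1/(1+\lambda)$, the probability of $l$ is divided by exactly $\lambda$ at each step. Thus this path caps $l$. Its terminal gives blue probability $T^n(\lambda s)$, which tends to $1$ as $n\to\infty$. Choose $n>d$ so that this probability is at least $a$.

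Now apply Lemma 2 a total of $d$ times, each time with the preceding output as $\mathcal T$ and with the same trees $\mathcal S_{jl}$. The final tree has root label $A^1$, caps blue, and has height at least $d$. Every terminal gives blue probability at least $a$. ∎

Theorems 1–3 together determine both regimes.

**Corollary 1.** *Let $q\ge3$, $\varepsilon>0$, $a\in(0,1)$, and $d\ge0$.*

1. *If $a\le a^*$, then $W_d(a)=\Pi^{-1}(a)\le s^*<1/(1+e^\varepsilon)$.*
2. *If $a>a^*$, then $(1-a)e^{-\varepsilon d}\le1-W_d(a)\le Ke^{-\varepsilon d}$, with $K$ as in Theorem 2.*

*In particular, $W_d(a)\to1$ as $d\to\infty$ for every $a\in(0,1)$ if and only if $q\le e^\varepsilon+2$.*

*Proof.* Optimal extensions exist, so the first part follows from Theorems 1 and 3, and the upper bound in the second part follows from Theorem 2. For the lower bound, take a path of length $d$ labeled by one fixed distribution with blue probability $a$, and view it as a pinned tree. By DP, every extension has error at least $(1-a)\lambda^{-d}$ at the root. ∎

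The terminals of the trees $\mathcal S_{jl}$ above contain probabilities that are exponentially small in $d$. We next avoid this by letting the colors cap one another.

**Theorem 4.** *Let $q>e^\varepsilon+2$. There is $s\in(0,s^*]$, depending only on $q$ and $\varepsilon$, with the following property. For every $d$, there is a rainbow tree with a feasible boundary condition that uses only the full-support distributions $A^1,\dots,A^q$, and a dataset of depth at least $d$ at which every extension has accuracy at most $s$.*

*Proof.* For an integer $r\ge1$, put

$$
s=\frac{q-1-\lambda}{(q-2)\big((q-1)\lambda^r+\lambda\big)}.
$$

This value solves $c=\lambda^rs$. As $r\to\infty$, we have $s\to0$, $b\to1/(q-1)$, and

$$
c\to\frac{q-1-\lambda}{(q-1)(q-2)}<\frac1{q-1}.
$$

Fix $r$ so large that $s\le s^*$ and $c+\lambda s\le b$.

For distinct $i,j,l$, we construct an $\varepsilon$-DP path of length $r$ from $Z^{ij}$ to $A^l$. For $0\le t\le r$, set

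$$
I_t=\max\{\lambda s,\lambda^{t-r}b\},\qquad L_t=\lambda^{-t}c,\qquad J_t=2b+s-I_t-L_t.
$$

Vertex $0$ has label $Z^{ij}$. For $t\ge1$, vertex $t$ gives probabilities $I_t,J_t,L_t$ to colors $i,j,l$, and probability $b$ to each of the other $q-3$ colors. These sum to $s+(q-1)b=1$.

By (9), $\lambda^{-r}b\le\lambda^{1-r}c=\lambda s$. Thus $(I_0,L_0)=(\lambda s,c)$, in agreement with $Z^{ij}$. Also $(I_r,J_r,L_r)=(b,b,s)$, so vertex $r$ has label $A^l$. The sum $I_t+L_t$ is convex in $t$ and is at most $b+s$ at both ends. Hence

$$
I_t\le b,\qquad L_t\le b,\qquad J_t\ge b\qquad(0\le t\le r).
$$

Colors $i$ and $l$ change by a factor of at most $\lambda$ at each step. The $q-3$ other colors change only once, from $c$ to $b$, which (9) allows. It remains to check color $j$.

For $1\le t<r$, the sequence $I$ is non-decreasing and $L$ is decreasing, so

$$
\begin{aligned}
J_t-J_{t+1}&\le I_{t+1}-I_t\le(1-1/\lambda)\,b\le(1-1/\lambda)J_t,\\
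J_{t+1}-J_t&\le L_t-L_{t+1}\le(1-1/\lambda)\,b\le(1-1/\lambda)J_{t+1}.
\end{aligned}
$$

These are the two DP constraints. In the first step, color $j$ moves from $\lambda b$ to $J_1$. Using $I_1\ge s$ and (9), we get

$$
b\le J_1\le2b-c/\lambda\le(2-\lambda^{-2})\,b\le\lambda^2b,
$$

as required.

We now show by induction on $k$ that, for every color $i$, there is a pinned tree $\mathcal T^i_k$ with root label $A^i$ that caps $i$, has height at least $k$, and has terminal labels in $\{A^1,\dots,A^q\}$. For $k=0$, take a single vertex.

For the inductive step, let $\mathcal S_{jl}$ be the path above, rooted at $Z^{ij}$, with its last vertex identified with the root of $\mathcal T^l_k$. In any $\varepsilon$-DP labeling with the same terminal labels, color $l$ has probability at most $s$ at that vertex. It therefore has probability at most $\lambda^rs=c$ at the root, so $\mathcal S_{jl}$ caps $l$. Lemma 2 with $\mathcal T=\mathcal T^i_k$ gives $\mathcal T^i_{k+1}$. The tree $\mathcal T^1_d$ proves the theorem. ∎

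The same examples can be placed on ordinary databases of bits, with a suitably chosen preference function. The proof uses the known fact that trees are retracts of hypercubes [9], together with the pullback operation of [2].

**Corollary 2.** *Theorems 3 and 4 remain true with the tree replaced by a Hamming cube $\{0,1\}^n$, for a dimension $n$ that depends on the instance.*

*Proof.* Let $G$ be the rainbow tree, with $n$ edges and preference function $f$. Embed $G$ isometrically in $\{0,1\}^n$ by mapping each vertex to the indicator vector of its path from the root.

We extend the identity on $G$ to a map $g:\{0,1\}^n\to G$ that does not increase distances, one point at a time. For a new point $z$, consider the balls in $G$ with center $g(y)$ and radius $\operatorname{dist}(y,z)$, over all points $y$ already mapped. They intersect pairwise by the triangle inequality. Pairwise intersecting subtrees of a tree have a common vertex, which we take as $g(z)$.

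Give the cube the preference function $f\circ g$, and pull the labeling back through $g$. This is an $\varepsilon$-DP mechanism, and we take its boundary values as the boundary condition. The boundary of $g^{-1}(C)$ contains the embedded terminals, and $g$ maps it into $\partial C$. Hence no new boundary distribution appears, and the depth of the root does not decrease. Every extension on the cube restricts to an extension on $G$, so the bound at the root is preserved. ∎

## V. Multi-Color Rainbow DP Examples

**Example 1.** Let $q=5$ and $\varepsilon=\ln2$. Let $A^i$ give probability $2/30$ to color $i$ and $7/30$ to each other color. Let $B^i$ give probability $14/30$ to color $i$ and $4/30$ to each other color. Then $A^i$ and $B^j$ are close whenever $i\ne j$.

Take a region with datasets $(k,i)$, for $0\le k\le n$ and $1\le i\le5$, and join $(k,i)$ to $(k+1,j)$ whenever $i\ne j$. Make layer $0$ its boundary by attaching outside neighbors as in Section IV, and prescribe $A^i$ at $(0,i)$.

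If layer $k$ carries the distributions $A^i$, then DP bounds $\mathcal M(k+1,j)$ from above by $B^j$ in every coordinate, which forces equality. If layer $k$ carries the distributions $B^j$, then DP bounds $\mathcal M(k+1,i)$ from below by $A^i$, which again forces equality. The extension is therefore unique, and its accuracy at $(k,1)$ is $1/15$ for every even $k$.

By comparison, under the homogeneous boundary condition $A^1$, the optimal accuracies at depths $0,1,2,3,4$ are $1/15,\ 2/15,\ 4/15,\ 8/15,\ 23/30$, and they tend to $1$.

**Example 2.** Let $e^\varepsilon=1.2$, the value used in the examples of [3]. Equation (1) and Corollary 1 give the following rounded values.

| Colors $q$ | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Critical boundary accuracy $a^*$ | 0 | 0.2285 | 0.3702 | 0.6137 | 0.8895 |
| Frozen accuracy $W_d(a^*)=s^*$ | none | 0.1818 | 0.2727 | 0.3864 | 0.4490 |

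With $100$ colors, a boundary accuracy of $0.889$ can force accuracy below $0.449$ at any depth, whereas a boundary accuracy of $0.890$ guarantees convergence to $1$.

More generally, let $q>e^\varepsilon+2$. Applying the arithmetic-geometric mean inequality in (1), and choosing the integer $t$ nearest to $\ln(q-2)/(2\varepsilon)$, gives

$$
\frac{2e^\varepsilon}{(1+e^\varepsilon)\sqrt{q-2}}\ \le\ 1-a^*\ \le\ \frac{e^{\varepsilon/2}}{\sqrt{q-2}}.
$$

At the other end, $q=3$ satisfies $q\le e^\varepsilon+2$ for every $\varepsilon>0$. The ternary case of [3] is thus the largest alphabet for which distance from the boundary guarantees accuracy for every privacy level and every positive boundary accuracy.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography Conference*, 2006.

[2] R. G. L. D'Oliveira, M. Médard, and P. Sadeghi, "Differential privacy for binary functions via randomized graph colorings," arXiv:2102.05172, 2021.

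[3] Z. Zhou, O. Günlü, R. G. L. D'Oliveira, M. Médard, P. Sadeghi, and R. F. Schaefer, "Rainbow differential privacy," arXiv:2202.03974, 2022.

[4] Y. Gu, Z. Zhou, O. Günlü, R. G. L. D'Oliveira, P. Sadeghi, M. Médard, and R. F. Schaefer, "Generalized rainbow differential privacy," *Journal of Privacy and Confidentiality*, 2024; arXiv:2309.05871.

[5] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard, "Optimal binary differential privacy via graphs," arXiv:2310.20486, 2023.

[6] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

[7] G. R. Brightwell and P. Winkler, "Random colorings of a Cayley tree," in *Contemporary Combinatorics*, Bolyai Society Mathematical Studies, 2002.

[8] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM Journal on Computing*, 2012.

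[9] H.-J. Bandelt, "Retracts of hypercubes," *Journal of Graph Theory*, 1984.
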